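# How many states does regular inference need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular inference asks for a smallest deterministic finite automaton (DFA) consistent with a sample of labeled words. We study how large this automaton can be. For $m$ words of total length $s$, the standard upper bound is the size of the prefix tree, $s+1$.

We prove that the worst case is $\Theta(\min\{\sqrt{ms},\,s/\log s\})$ for all $m\ge s^{1/3}$, over every alphabet with at least two letters. If the number of words is unrestricted, it is $(1+o(1))\,s/\log_2 s$. Automata of these sizes can be constructed in polynomial time.

The lower bounds come from cliques in the consistency graph. In the worst case, therefore, the inequality constraints of the vertex coloring formulation already determine the number of states. As a consequence of the upper bounds, regular inference over a fixed alphabet can be solved exactly in time $2^{O(s)}$, and also in time $2^{O(\sqrt{ms}\log s)}$.

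*Keywords:* Grammar induction, minimum consistent DFA, vertex coloring, separating words, state complexity

## 1. Introduction

In regular inference one is given finitely many positive and negative words and must find a DFA, with as few states as possible, that classifies them correctly. The problem is **NP**-hard [2, 9] and hard to approximate [13], even within a factor $s^{1-\epsilon}$ for samples of total length $s$ [4]. A successful line of exact methods treats it as a coloring problem [8, 12]. The prefixes of the sample are colored by states, subject to *inequality constraints*, which express consistency, and *equality constraints*, which express determinism.

Costa Florêncio and Verwer [7] encode both kinds of constraints in a single graph. Their learner tries increasing numbers of colors. It starts at the chromatic number of the graph of inequality constraints, and may continue up to the size of the prefix tree. Its running time, like that of other exact methods, depends on where this search stops. This raises two questions. How many states can a sample force? And how many of these are due to the equality constraints?

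To our knowledge, the only general answer to the first question has been the folklore linear bound (see, e.g., [3]). More is known at two extremes. For samples that label all binary words of length at most $\ell$, the worst case is of order $2^\ell/\ell$ [5]. For two words of length $\ell$, the question is the separating words problem of Goralčík and Koubek [10]. Robson [14] proved an upper bound of $\widetilde O(\ell^{2/5})$, and Chase [6] one of $\widetilde O(\ell^{1/3})$. Recent preprints report an upper bound of $\ell^{1/4+o(1)}$ [17] and a superpolylogarithmic lower bound [18]. These bounds do not transfer directly to larger samples, because combining separators multiplies their sizes.

We show that the question has a tight answer once the sample contains enough words. Let $f(m,s)$ be the largest number of states forced by at most $m$ words of total length at most $s$. Our main result (Theorem 18) is

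$$f(m,s)=\Theta\Big(\min\Big\{\sqrt{ms},\ \frac{s}{\log s}\Big\}\Big)\quad\text{for } m\ge s^{1/3},\qquad \max_m f(m,s)=(1+o(1))\frac{s}{\log_2 s}.$$

In particular, any $m$ examples of length $\ell$ can be fitted with $O(\sqrt\ell)$ states per example, and this is optimal for $\sqrt\ell\le m\le 2^{\sqrt\ell}$. The upper bounds hold for every $m$ and are achieved in polynomial time. The exponent $1/3$ in the range of tightness cannot be lowered.

The same formulas describe the largest possible chromatic number of the graph of inequality constraints. This answers the second question in the worst case. We also obtain what appears to be the first single-exponential time bound, in terms of $s$, for exact regular inference over a fixed alphabet.

Section 2 fixes notation and recalls tools from the separating words literature. Section 3 proves the square-root bound, and Section 4 improves it for short words. Section 5 derives the learning algorithms. Section 6 gives the matching lower bounds. Section 7 shows that on individual samples the chromatic number can still be far from the number of states. Section 8 lists open problems.

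## 2. Background and notation

Logarithms are to base 2. Constants hidden in asymptotic notation are absolute unless stated otherwise. In algorithmic statements, the alphabet consists of the letters that occur in the input.

### 2.1. Regular inference

A *sample* $S=(S_+,S_-)$ is a pair of disjoint finite sets of words over an alphabet $\Sigma$. We write $m$ for the number of its words and $s$ for the sum of their lengths, so $m\le s+1$. A DFA is *consistent* with $S$ if it accepts $S_+$ and rejects $S_-$. The least number of states of such a DFA is $\operatorname{opt}(S)$. The *prefix tree* has a node for every prefix of a sample word, and an edge labeled $c$ from $v$ to $vc$.

**Definition 1** *For a given alphabet, $f(m,s)$ is the maximum of $\operatorname{opt}(S)$ over samples with at most $m$ words and total length at most $s$. We put $f(s)=\max_m f(m,s)$.*

A DFA *separates* a set of words if they lead to pairwise distinct states. By choosing its accepting states, we can then make it consistent with any labeling of these words. We often leave unused transitions undefined. They can be filled in arbitrarily without adding states.

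### 2.2. Vertex coloring

**Definition 2** ([7, 8]) *The* consistency graph *$G_c(S)$ has the prefixes of the sample words as vertices. Two prefixes $u,v$ are adjacent if, for some word $z$, one of $uz,vz$ is in $S_+$ and the other is in $S_-$.*

Adjacent prefixes lead to different states of any consistent DFA. Writing $\omega$ for the clique number and $\chi$ for the chromatic number, we therefore have

$$\omega(G_c(S))\le\chi(G_c(S))\le\operatorname{opt}(S). \tag{1}$$

A proper coloring need not define a DFA. The equality constraints additionally require $uc$ and $vc$ to share a color whenever $u$ and $v$ do.

### 2.3. Separating words

We repeatedly use the following consequence of Chebyshev's estimates, which we call the *prime bound*: for every integer $N\ge1$ there is a prime $q=O(\log 2N)$ that does not divide $N$.

A word $z$ has *period* $p\ge 1$ if $z_i=z_{i+p}$ whenever both letters exist. Given an integer $\rho\ge1$, a *window* is a word of length $L=2\rho+1$. It is *aperiodic* if it has no period $p\le\rho$. The next lemma is essentially due to Robson [14].

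**Lemma 3**

1. *Distinct occurrences of an aperiodic window end more than $\rho$ positions apart.*
2. *If $zc$ and $zc'$ are windows with different last letters, at least one of them is aperiodic.*
3. *If $|y|\ge L$ and $y$ contains no aperiodic window, then $y$ has a period $p\le\rho$.*

*Proof.* Two occurrences at distance $p\le\rho$ give the window period $p$, which proves 1.

If $zc$ and $zc'$ have periods $p,p'\le\rho$, then $c=z_{L-p}=z_{L-p-p'}=z_{L-p'}=c'$. This proves 2.

For 3, let $p\le\rho$ be a period of the first window of $y$. Suppose that $i>L$ is the first position with $y_i\ne y_{i-p}$. The window ending at $i$ has a period at most $\rho$. So does the window obtained by changing its last letter to $y_{i-p}$. This contradicts 2. □

We need one further published result.

**Theorem 4** (Chase [6, Proposition 5.3]) *Let $n\ge2$, and let $A\neq B$ be subsets of $\{1,\dots,n\}$. Suppose that, within each of the two sets, distinct elements differ by at least $n^{1/3}$. Then $\sum_{a\in A}a^\mu\ne\sum_{b\in B}b^\mu$ for some nonnegative integer $\mu=O(n^{1/3}\log^5 n)$.*

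## 3. Compressing the prefix tree

We cut the prefix tree into pieces and replace each piece by a smaller automaton. Three situations arise. A deep subtree with few words is handled using Theorem 4. Along an aperiodic path, an automaton can recognize a prescribed position without counting up to it. Along a periodic path this may be impossible, and the automaton instead identifies the position at which a word leaves the path.

### 3.1. Probes

All three situations use the same device. It combines the position counters of [6, 14] with the pattern matching automaton of Aho and Corasick [1].

**Definition 5** *Given integers $q,L\ge1$, a* probe *is a pair $(z,r)\in\Sigma^L\times\mathbb Z_q$. A word $x$* triggers *it if $x$ ends in $z$ and $|x|\equiv r\pmod q$.*

**Lemma 6** *For every set $\Pi\subseteq\Sigma^L\times\mathbb Z_q$ there is a DFA with at most $q+L|\Pi|$ states, among them the elements of $\Pi$, in which a word leads to $\pi\in\Pi$ if and only if it triggers $\pi$.*

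*Proof.* The states are the pairs $(\varepsilon,r)$ for $r\in\mathbb Z_q$, and the pairs $(z_1\cdots z_i,\ r-L+i)$ for $(z,r)\in\Pi$ and $1\le i\le L$. The start state is $(\varepsilon,0)$. On letter $c$, the state $(y,r)$ moves to $(y',r+1)$, where $y'$ is the longest suffix of $yc$ for which this pair is a state.

Whenever $(yc,r+1)$ is a state, so is $(y,r)$. By induction, a word $x$ therefore leads to $(y,|x|\bmod q)$, where $y$ is the longest suffix of $x$ for which this pair is a state. No state contains a word longer than $L$, so the claim follows. □

We call this DFA the *probe automaton* of $\Pi$.

### 3.2. Subtrees with few words

The following lemma extends Chase's argument from two words to $j$ words, with polynomial dependence on $j$.

**Lemma 7** *Let $h\ge 1$. Any $j$ words of length at most $h$, none a prefix of another, are separated by a DFA with $O(j^5h^{1/3}\log^7 2h)$ states.*

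*Proof.* Put $n=10h$, $\rho=\lceil n^{1/3}\rceil$ and $L=2\rho+1\le9h$. Prepend one fixed word of length $L$ to all the words. It suffices to separate the padded words, since we can afterwards move the start state past the padding.

Consider two padded words $x,y$, and the first position $e>L$ at which they differ. By Lemma 3(2), one of the two windows ending at $e$ is aperiodic. Call it $z$. Let $A$ and $B$ be the sets of end positions of $z$ in $x$ and in $y$. Exactly one of them contains $e$. By Lemma 3(1) and Theorem 4, there is a nonzero integer

$$\Delta_{xy}=\sum_{a\in A}a^\mu-\sum_{b\in B}b^\mu\qquad\text{with}\qquad \log|\Delta_{xy}|\le(\mu+1)\log n=O(n^{1/3}\log^6n).$$

Apply the prime bound to the product of these integers over all pairs. We obtain $q=O(j^2n^{1/3}\log^6n)$ dividing none of them. For each pair, some residue class modulo $q$ must then meet $A$ and $B$ in different numbers of elements. That is, some probe is triggered by different numbers of prefixes of $x$ and of $y$.

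Select probes one at a time, each distinguishing a pair not yet distinguished. Each selection refines a partition of the $j$ words, so we stop with probes $\pi_1,\dots,\pi_t$, where $t<j$. Let $N_i(x)\le n$ count the prefixes of $x$ that trigger $\pi_i$. The integers

$$N(x)=\sum_{i=1}^t(n+1)^{i-1}N_i(x)$$

are distinct and smaller than $(n+1)^j$. By the prime bound, they remain distinct modulo some $q'=O(j^3\log n)$.

Run the probe automaton together with a counter modulo $q'$, adding $(n+1)^{i-1}$ whenever $\pi_i$ is entered. This DFA separates the words and has at most $(q+Lj)q'$ states. □

### 3.3. Arbitrary trees

Take $m$ distinct words of total length $s$, and append a new letter $\#$ to each. The resulting prefix tree has $m$ leaves. The *weight* of a node is the number of leaves at or below it. The weight of an edge is the weight of its lower end. The edge weights sum to $s+m$.

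**Definition 8** *Let $v$ be a node that is not a leaf. A* piece *at $v$ is given by a set of nodes strictly below $v$, its* exits, *such that every path from $v$ to a leaf contains exactly one exit. The piece consists of the edges between $v$ and its exits, and its weight is the sum of their weights.*

*A* module *for the piece is a partial DFA in which the words $x$ such that $vx$ is an exit lead to pairwise distinct states without outgoing transitions.*

Fix $\theta=0.495$.

**Lemma 9** *At every node $v$ that is not a leaf there is a piece, with $g$ exits and weight $W$ say, that has a module with*

$$O\big(g^{1-\theta}W^\theta+\min\{\sqrt{gW},\ g^2\log 2W\}\big)$$

*states. Moreover, either $g\ge2$ or the only exit is a leaf.*

*Proof.* Let $j$ be the weight of $v$, and let $h\ge1$ be the height of its subtree.

*Case 1: $j\le h^{1/36}$.* Take the leaves below $v$ as exits, so that $W\ge h$. Apply Lemma 7 to the $j$ words $x\#$ leading from $v$ to these leaves. The resulting DFA also separates the words $x$. Delete all its $\#$-transitions. From the state reached by each $x$, add a $\#$-transition to a new state. This module has

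$$O(h^{17/36}\log^7 2h)=O(W^\theta)$$

states, since $17/36<\theta$.

*Case 2: $j>h^{1/36}$.* Then $j\ge2$. Let $u=vy$ be the first node at or below $v$ with at least two children, and put $d=|y|+1\le h$.

The piece will contain the path from $v$ to $u$ and all edges leaving $u$. It will therefore satisfy $2\le g\le j$ and $W\ge jd$. In particular, $W\ge gd$ and $W\ge d^{37/36}$. We use windows with $\rho=\lceil d^\theta\rceil$ and $L=2\rho+1$. Since $1-\theta<37\theta/36$, we have

$$g\rho=O(g^{1-\theta}W^\theta),\qquad (d/\rho)\log 2d=O(W^\theta). \tag{2}$$

Write $y=y'y''$, where $y'$ is the longest prefix of $y$ that ends in an aperiodic window. If there is no such prefix, let $y'=\varepsilon$. The module has two stages.

*The first stage reads $y'$.* It is omitted if $y'=\varepsilon$. Otherwise let $z$ be the last window of $y'$. By Lemma 3(1), $z$ has at most $d/\rho$ earlier occurrences in $y'$, each at distance less than $d$ from the last one. The prime bound gives $q_1=O((d/\rho)\log2d)$ dividing none of these distances.

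The probe $(z,|y'|\bmod q_1)$ is triggered by $y'$ and by no shorter prefix of $y'$. Take its probe automaton, delete the transitions leaving the probe state, and identify that state with the start state of the second stage. This uses at most $q_1+L$ states, which is within the bound by (2).

*The second stage reads from $vy'$ to the exits.* If $|y''|<L$, take the children of $u$ as exits and use this part of the tree itself. It has at most $L+g$ nodes, which is within the bound.

Otherwise $y''$ has a period $p\le\rho$, by Lemma 3(3) and the choice of $y'$. Let $Y$ be the infinite word of period $p$ that begins with $y''$. Let $P$ be the path formed by all tree nodes of the form $vy'Y_1\cdots Y_e$ with $e\ge0$. This path contains $u$. It contains no leaf, because $\#$ does not occur in $Y$.

Take as exits all children of nodes of $P$ that are not themselves on $P$. They have the form

$$vy'\,Y_1\cdots Y_{e_i-1}\,c_i,\qquad c_i\ne Y_{e_i},\quad e_i>|y''|>p\qquad(1\le i\le g).$$

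The weight of an edge is at least the number of exits below it, so $\sum_i e_i\le W$.

We need a modulus $q$ that divides no nonzero difference $e_i-e_{i'}$. The prime bound provides one of size $O(g^2\log2W)$. For a second estimate, let $Q=\lfloor\sqrt{gW}\rfloor+1$. A positive integer $D$ has at most $D/Q$ divisors greater than $Q$. The positive differences sum to at most $g\sum_i e_i\le gW$. Together they therefore exclude at most $gW/Q<Q$ of the integers $Q+1,\dots,2Q$. Hence we can choose

$$q=O\big(\min\{\sqrt{gW},\ g^2\log2W\}\big).$$

Associate with the $i$th exit the probe

$$\pi_i=(Y_{e_i-p}\cdots Y_{e_i-1}\,c_i,\ \ e_i\bmod q).$$

These probes are distinct. Indeed, equal residues imply $e_i=e_{i'}$, and distinct exits at the same depth have distinct last letters.

The word $Y_1\cdots Y_{e_i-1}c_i$ triggers $\pi_i$. No prefix of $Y$ triggers any probe, because each probe word has length $p+1$ and different first and last letters. Thus the probe automaton, with the transitions leaving the probe states deleted, is a correct second stage. It has at most $q+(p+1)g$ states, and (2) completes the proof. □

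**Theorem 10** *Any $m$ distinct words of total length $s\ge2$ are separated by a DFA with*

$$O\big(m^{1-\theta}s^\theta+\min\{\sqrt{ms},\ m^2\log s\}\big)$$

*states, and in particular with $O(\sqrt{ms})$ states. Such a DFA can be constructed in polynomial time.*

*Proof.* Apply Lemma 9 at the root, and recursively at every exit that is not a leaf. Identify the state of each such exit with the start state of its own module. Exit states had no outgoing transitions, so the result is deterministic. It separates the words $w\#$, and hence also the original words $w$. Finally, discard the letter $\#$.

Let the $i$th piece have $g_i$ exits and weight $W_i$. The pieces are edge-disjoint, so $\sum_iW_i\le s+m=O(s)$. The root and the exits form a tree with $m$ leaves, in which every node with exactly one child is the parent of a leaf. This tree has fewer than $3m$ nodes, so $\sum_i g_i\le3m$.

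For $\alpha\in\{\theta,1/2\}$, Hölder's inequality gives

$$\sum_i g_i^{1-\alpha}W_i^\alpha\le(3m)^{1-\alpha}(s+m)^\alpha.$$

Also, $\sum_i g_i^2\log2W_i=O(m^2\log s)$. This proves the first bound. The second follows from $\theta<1/2$ and $m\le s+1$.

Every modulus, window and exponent $\mu$ in the construction can be found by trying polynomially many candidates, using integers of polynomial bit length. □

## 4. Smaller automata for short words

When the words are short, we can do better by sharing automata between different subtrees. The idea of sharing all small subproblems goes back to Shannon's synthesis of switching circuits [15].

**Theorem 11** *For every sample of total length $s$, a consistent DFA with at most*

$$\frac{s}{\log s}+O\Big(\frac{s\log\log s}{\log^2s}\Big)$$

*states can be constructed in polynomial time.*

*Proof.* Assume that $s$ is large, and put $\tau=\lfloor\log s-19\log\log s\rfloor$ and $\lambda=\lceil\log^5s\rceil$. We use the prefix tree without end markers. Call a node *heavy* if it is the root or a prefix of more than $\tau$ sample words. A word $w$ has $|w|$ nonempty prefixes, so there are at most $1+s/\tau$ heavy nodes. Keep them as states, with their labels and the edges between them.

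For each child $v$ of a heavy node that is not itself heavy, let $S_v$ consist of the words $x$ with $vx$ in the sample, labeled as $vx$ is. Each $S_v$ has at most $\tau$ words. There are at most $s$ such nodes $v$, and the total lengths $s_v$ of the samples $S_v$ sum to at most $s$.

We direct the edge into $v$ to the start state of a DFA consistent with $S_v$. It remains to supply these DFAs with $O(s/\log^2s)$ states altogether.

If $s_v>\lambda$, Theorem 10 gives a DFA with $O(\sqrt{\tau s_v})=O(s_v/\log^2s)$ states. These sizes sum to $O(s/\log^2s)$.

Suppose that $s_v\le\lambda$. Number the letters occurring in $S$ by distinct integers from $\{1,\dots,s\}$, and read words as numerals in base $s+1$. The words of $S_v$ have distinct values below $(s+1)^\lambda$. By the prime bound, these values remain distinct modulo some $q_v\le Q$, where

$$Q=O(\tau^2\lambda\log s)=O(\log^8s).$$

Let $M_q$ be the $q$-state automaton that computes the value of its input modulo $q$.

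Fix $q$ and consider the samples with $q_v=q$. A uniformly random set of accepting states makes $M_q$ consistent with any one of them with probability at least $2^{-\tau}$. Some accepting set therefore serves at least a $2^{-\tau}$ fraction of those not yet served. We can find one in polynomial time by fixing the states one at a time, never decreasing the conditional expectation.

Repeating this step, $O(2^\tau\log s)$ copies of $M_q$ serve all samples with $q_v=q$. Over all $q\le Q$, the number of states used is

$$O(Q^2\,2^\tau\log s)=O(2^\tau\log^{17}s)=O(s/\log^2s).\qquad\square$$

## 5. Learning algorithm

Theorems 10 and 11 limit how far any exact learner has to search. In particular, they can replace the size of the prefix tree as the upper bound in the algorithm of [7]. Even identification by enumeration now has a single-exponential running time.

**Definition 12** *The algorithm* EXACT$(S)$ *considers $k=1,2,\dots$ in turn. For each $k$ it enumerates the DFAs with $k$ reachable states, numbered in breadth-first order. It returns the first DFA consistent with $S$.*

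**Theorem 13** *Over a fixed alphabet of $\sigma\ge2$ letters,* EXACT *finds a minimum consistent DFA in polynomial space and in time*

$$\min\big\{2^{(\sigma-1+o(1))s},\ \ 2^{O(\sigma\sqrt{ms}\log s)}\big\}.$$

*Proof.* A DFA numbered in breadth-first order is determined by three choices: the $k-1$ transitions that discover new states, the targets of the other transitions, and the accepting states. Thus there are at most $2^{(\sigma+1)k}k^{(\sigma-1)k+1}$ candidates with $k$ states. They can be enumerated in polynomial space, and each can be checked in polynomial time.

The search stops at $k=\operatorname{opt}(S)$. Theorem 11 gives $k=o(s)$ and $k\log k\le(1+o(1))s$. Theorem 10 gives $k\log k=O(\sqrt{ms}\log s)$. □

With only the prefix tree bound, the same analysis gives $2^{O(s\log s)}$. The recently reported algorithms for sparse 3-SAT on $N$ variables save a factor $\sqrt{\log N}$ in the exponent (see [16]). Applying them to an encoding that names a state for every prefix does not give Theorem 13, since such an encoding can need order $s\log s$ variables.

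**Corollary 14** *Fix $\epsilon>0$ and an alphabet. On samples of average word length at least $s^\epsilon$, regular inference can be solved in time $2^{O(s^{1-\epsilon/2}\log s)}$, and approximated within a factor $O(s^{1-\epsilon/2})$ in polynomial time.*

*Proof.* Substitute $m\le s^{1-\epsilon}$ in Theorems 10 and 13. □

The nearly linear inapproximability result of [4] uses words of logarithmic length. Corollary 14 shows that, unless $\mathbf P=\mathbf{NP}$, it cannot be extended to samples whose average word length is a fixed power of $s$.

## 6. Bounds

We now construct samples whose consistency graphs contain large cliques. They force an automaton to remember both a prefix $x$ and its position in a long run of $a$'s. A run of length $r^2$ needs only $2r$ examples, because every integer from $1$ to $r^2$ is a difference $ri-i'$ with $1\le i\le r$ and $0\le i'<r$.

**Definition 15** *Let $r\ge1$, $h\ge0$, $t=r^2$ and $X\subseteq\{a,b\}^h$. For each $x\in X$, the sample $S(X,r)$ contains*

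1. *the negative words $xa^{t+i}$ for $0\le i<r$;*
2. *the positive words $xa^{t+ri}$ for $1\le i\le r$;*
3. *the words $xa^tba^i$ for $1\le i\le h$, labeled positive if and only if $x_i=a$.*

These $|X|(2r+h)$ words are distinct, so the sample is well defined.

**Lemma 16** *The $|X|r^2$ prefixes $xa^e$ with $x\in X$ and $1\le e\le t$ form a clique in $G_c(S(X,r))$.*

*Proof.* Take distinct prefixes $xa^e$ and $x'a^{e'}$ with $e\ge e'$.

If $e>e'$, write $e-e'=ri-i'$ with $1\le i\le r$ and $0\le i'<r$. The suffix $a^{t+i'-e'}$ extends the two prefixes to the positive word $xa^{t+ri}$ and the negative word $x'a^{t+i'}$.

If $e=e'$, then $x_i\ne x'_i$ for some $i$. The suffix $a^{t-e}ba^i$ extends the two prefixes to words with opposite labels. □

**Proposition 17** *For all real numbers $R\ge1$ and $m$ with $R\le m\le2^R$, there is a binary sample of at most $m$ words, each of length at most $R^2$, whose consistency graph contains a clique of size $\Omega(mR)$.*

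*Proof.* For bounded $R$ the claim is trivial, so assume that $R$ is large. Put $r=\lceil R/10\rceil$ and $h=\lceil\log m\rceil\le R+1$. Then $2r+h\le\min\{m,2R\}$. Choose $X\subseteq\{a,b\}^h$ with

$$|X|=\Big\lfloor\frac{m}{2r+h}\Big\rfloor\ge\frac m{4R}.$$

The sample $S(X,r)$ has at most $m$ words, each of length at most $2r^2+2h+1\le R^2$. Lemma 16 gives a clique of size at least $mR/400$. □

We can now prove the main result.

**Theorem 18** *Over every alphabet with at least two letters, the following hold.*

1. *If $s\ge2$ and $m\ge s^{1/3}$, then $f(m,s)=\Theta(\min\{\sqrt{ms},\ s/\log s\})$.*
2. *As $s\to\infty$, $f(s)=(1+o(1))\,s/\log s$.*
3. *If $\ell\ge1$ and $\sqrt\ell\le m\le2^{\sqrt\ell}$, the maximum of $\operatorname{opt}(S)$ over samples of at most $m$ words of length at most $\ell$ is $\Theta(m\sqrt\ell)$.*

*All three statements remain true with $\operatorname{opt}(S)$ replaced by $\chi(G_c(S))$ or by $\omega(G_c(S))$.*

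*Proof.* The upper bounds follow from Theorems 10 and 11. By (1), it suffices to prove the lower bounds for cliques.

For 1, assume that $s$ is large, and put $m'=\min\{m,\ s/\log^2s\}$ and $R=\sqrt{s/m'}$. Then

$$\log s\le R\le s^{1/3}\le m'\le s\le 2^R.$$

Proposition 17 gives a sample with at most $m'$ words and total length at most $m'R^2=s$. Its consistency graph has a clique of size $\Omega(m'R)=\Omega(\sqrt{m's})$, as required.

For 2, put $h=\lceil\log s\rceil$, $r=\lceil h^{2/3}\rceil$ and $t=r^2$. In Definition 15, the words belonging to one $x$ have total length at most

$$B=2r(h+2t)+h(2h+t+1)=(1+O(h^{-1/3}))\,ht.$$

Choose $X$ with $|X|=\lfloor s/B\rfloor\le2^h$. The sample has total length at most $s$, and Lemma 16 gives a clique of size $t\lfloor s/B\rfloor=(1-o(1))s/\log s$.

For 3, apply Proposition 17 with $R=\sqrt\ell$. □

The behavior of $f$ changes at $m=s^{1/3}$. If $m\le s^{1/3-\epsilon}$, the first bound of Theorem 10 is smaller than $\sqrt{ms}$ by a fixed power of $s$. The exponent $1/3$ in statement 1 is therefore optimal.

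For $2\le m\le s^{1/3}$, the sample $S(\{\varepsilon\},\lfloor m/2\rfloor)$ has total length at most $m^3\le s$, and shows that $f(m,s)=\Omega(m^2)$. Since $\theta/(1+\theta)<0.332$, Theorem 10 matches this within a factor $O(\log s)$ for $s^{0.332}\le m\le s^{1/3}$.

## 7. From chromatic number to number of states

The bound $s/\log s$ has a classical counterpart for cliques. Each suffix $z$ contributes a complete bipartite graph to $G_c(S)$, and these graphs have at most $s+m$ vertices in total. By Hansel's covering inequality [11], a clique of size $K$ therefore satisfies $K\log K\le s+m$. Theorem 11 shows that essentially the same bound survives the addition of all equality constraints.

This agreement concerns worst cases. A standard counting argument shows that on a single sample the equality constraints can account for almost all of the states.

**Proposition 19** *There are binary samples of arbitrarily large total length $s$ whose consistency graph is bipartite and for which $\operatorname{opt}(S)=\Omega(s/\log^2s)$.*

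*Proof.* Take the words $xx$ with $x\in\{a,b\}^h$, so that $s=2h2^h$. A common suffix of two different such words has length less than $h$. Under any labeling, each endpoint of an edge of $G_c$ therefore has length greater than $h$, and is a prefix of exactly one sample word. Coloring it with the label of that word gives a proper 2-coloring.

Binary DFAs with at most $k$ states accept at most $k^{2k}2^k$ languages, whereas there are $2^{2^h}$ labelings. Some labeling thus requires $\Omega(2^h/h)=\Omega(s/\log^2s)$ states. □

So even a perfect consistency graph allows a minimum automaton within a logarithmic factor of the largest possible size.

## 8. Conclusions

We have determined the worst-case size of a minimum consistent DFA up to a constant factor for $m\ge s^{1/3}$, and asymptotically when only the total length is prescribed. In both cases it agrees with the worst-case chromatic number of the consistency graph. The constructions take polynomial time and yield a single-exponential bound for exact inference over fixed alphabets. Two questions remain open.

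**Few words.** We have not determined $f(m,s)$ for $m$ well below $s^{1/3}$. This range includes the separating words problem, at $m=2$. It would be interesting to know how far down the bound $\widetilde O(m^2)$ extends.

**Time in terms of the prefix tree.** A prefix tree with $n$ nodes can require $n$ states, for example when $a^{n-1}$ is positive and all its proper prefixes are negative. Our method therefore does not give a $2^{O(n)}$ algorithm. We do not know whether one exists over a fixed alphabet, nor whether the bound $2^{O(s)}$ can be improved to $2^{o(s)}$.
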